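# The Deepest Minimum Criterion Beyond Affine Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unbiased estimator with known constant covariance can be improved on an ellipsoid by an affine transformation, and the improvement holds for every distribution with the given two moments. The Deepest Minimum Criterion (DMC) selects, among these transformations, the one with least mean squared error at the center. Here the same problem is studied over all measurable transformations, with the same guarantee and the same assumption on the size of the ellipsoid. The error at the center is assumed to have bounded kurtosis. The best relative improvement is shown to be the square root of the affine one, up to factors depending only on the kurtosis bound, and a closed form estimator attains this order. For a covariance proportional to $1/n$, the order $1/n$ thus becomes $1/\sqrt n$. For spherically symmetric problems, the exact asymptotic constant is found in every dimension. If domination is required for the error matrix, as in the Linear Matrix Inequality (LMI) criterion, the best order is $(\log n)^2/n$ for every fixed ellipsoid in dimension at least two.**

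***Index Terms*—Biased estimation, constrained estimators, deepest minimum criterion, matrix domination, moment constraints, soft thresholding.**

## I. Introduction

When a parameter is known to lie in a bounded region, an unbiased estimator can be improved by accepting some bias in return for a lower variance. Affine transformations are attractive for this purpose because their mean squared error (MSE) depends on only two moments. The improvement is then guaranteed whatever the shape of the error distribution.

Three ways of selecting the transformation are the Min-Max criterion [3], the LMI criterion [4] and the DMC [2]. Gama, Casaglia and Cernuschi-Frías [1] give closed forms for all three when the region is a large enough ellipsoid and the covariance is constant. Their Theorem 1, first obtained in [2], gives the affine estimator with the deepest MSE minimum among those that are nowhere worse than the unbiased estimator on the ellipsoid. With $n$ samples, its relative improvement is of order $1/n$.

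For the maximum MSE in Gaussian noise, affine estimators are known to be nearly optimal on ellipsoids [5], [6]. On an interval, nonlinear estimators change only the constant in the $1/n$ improvement [7]. The problem of doing well under a given prior or at a given point, subject to a bound on the risk elsewhere, was studied in [8]–[11]. For Gaussian errors in dimension at least three, the James–Stein estimator [12] has a relative improvement that does not vanish with $n$. These works use a specified family of distributions. They do not determine how deep the minimum can be under the two-moment guarantee of [1].

This question is addressed here in three steps. First, the DMC estimator is embedded in a closed form family of nonlinear estimators with the same guarantee. Under a kurtosis bound, this family raises the relative improvement to the order of its square root, and no transformation of the unbiased estimator achieves a better order (Section III). Second, the exact asymptotic optimum is obtained for spherically symmetric problems (Section IV). Third, the optimal order under matrix domination is determined (Section V). The setting is described in Section II, an example is given in Section VI, and Section VII concludes.

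Some ingredients are borrowed. Soft thresholding is the limited translation rule of [9], [10], and its combination with linear shrinkage is familiar from the elastic net [13]. The weighted supremum in Lemma 2 is modeled on interior estimates of Keller–Osserman type [14]. The passage through scales in Section V resembles the continuity estimates for quasiconformal vector fields [15].

Vectors and matrices are written in boldface, and symmetric positive definite is abbreviated s.p.d. Matrix inequalities refer to the positive semidefinite order. The Euclidean norm is $\|\mathbf x\|$, and $\|\mathbf x\|_{\mathbf F}^2=\mathbf x^T\mathbf F\mathbf x$.

## II. Biased Estimation With Two Known Moments

Let $\mathbf y$ be an unbiased estimator of $\boldsymbol\theta\in\mathbb R^M$ with known constant s.p.d. covariance $\boldsymbol\Sigma$. The origin is placed at the center of the validation-ellipsoid, so that $\mathcal V=\{\boldsymbol\theta:\|\boldsymbol\theta\|_{\mathbf F}\le1\}$ with $\mathbf F$ s.p.d. As in ([1], (13)), it is assumed throughout that

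$$\mathbf F\le \mathbf I/\operatorname{tr}[\boldsymbol\Sigma].\tag{1}$$

An *estimator* will be any Borel function $\mathbf h(\mathbf y)$ with values in $\mathbb R^M$. Let $\mathcal P(\boldsymbol\theta)$ be the set of all distributions with mean $\boldsymbol\theta$ and covariance $\boldsymbol\Sigma$. The estimator is *dominating* if

$$\mathbb E\|\mathbf h(\mathbf y)-\boldsymbol\theta\|^2\le\operatorname{tr}[\boldsymbol\Sigma]\tag{2}$$

for every $\boldsymbol\theta\in\mathcal V$ and every distribution of $\mathbf y$ in $\mathcal P(\boldsymbol\theta)$. For affine $\mathbf h$ this is the inequality ([1], (5)). With $\mathbf g(\mathbf y)=\mathbf h(\mathbf y)-\mathbf y$, it reads

$$\mathbb E\|\mathbf g(\mathbf y)\|^2\le-2\,\mathbb E[(\mathbf y-\boldsymbol\theta)^T\mathbf g(\mathbf y)].\tag{3}$$

Define

$$s=\operatorname{tr}[\boldsymbol\Sigma],\qquad t=\operatorname{tr}[(\boldsymbol\Sigma\mathbf F\boldsymbol\Sigma)^{1/2}],\qquad q=\operatorname{tr}[\boldsymbol\Sigma\mathbf F],\qquad \mathbf D=(\boldsymbol\Sigma\mathbf F\boldsymbol\Sigma)^{1/2}\boldsymbol\Sigma^{-1},$$

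and note that $\mathbf D^T\mathbf D=\mathbf F$.

The depth of the MSE is measured at the center, where the affine DMC estimator has its minimum. Let $\mathbf z$ have the actual distribution of $\mathbf y$ at $\boldsymbol\theta=\mathbf 0$. This member of $\mathcal P(\mathbf 0)$ is called the *reference distribution*. None of the estimators constructed below depends on it. The *improvement* and the *relative improvement* are

$$G(\mathbf h)=s-\mathbb E\|\mathbf h(\mathbf z)\|^2,\qquad \eta(\mathbf h)=G(\mathbf h)/s.$$

By ([1], Theorem 1 and (32)) and [2], the best dominating affine estimator and its improvement are

$$\mathbf h_0(\mathbf y)=\Big(\mathbf I-\frac{2t}{1+q}\mathbf D\Big)\mathbf y,\qquad G_A=\Big(\frac{2t}{1+q}\Big)^2,\qquad \eta_A=\frac{G_A}{s}.\tag{4}$$

Put $\mu=\mathbb E\|\mathbf z\|$ and $\nu=\mathbb E[\|\mathbf z\|^2\|\mathbf z\|_{\mathbf F}^2]$. The reference distribution has *kurtosis at most* $\kappa$ if $\mathbb E(\mathbf a^T\mathbf z)^4\le\kappa(\mathbf a^T\boldsymbol\Sigma\mathbf a)^2$ for all $\mathbf a$. Gaussian errors have $\kappa=3$, and means of i.i.d. samples with finite fourth moments have a bound independent of the sample size. Minkowski's inequality then gives $\mathbb E\|\mathbf z\|^4\le\kappa s^2$ and $\mathbb E\|\mathbf z\|_{\mathbf F}^4\le\kappa q^2$. Hence, by Hölder's inequality,

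$$\sqrt{s/\kappa}\le\mu\le\sqrt s,\qquad \nu\le\kappa sq.\tag{5}$$

*Lemma 1:* There is a basis $\mathbf u_1,\dots,\mathbf u_M$ such that

$$\boldsymbol\Sigma=\sum_i\mathbf u_i\mathbf u_i^T,\qquad t=\sum_i\|\mathbf u_i\|\,\|\mathbf u_i\|_{\mathbf F},\qquad q=\sum_i\|\mathbf u_i\|_{\mathbf F}^2.$$

Moreover, $q\le t/\sqrt s\le1$.

*Proof:* Since $\mathbf D\boldsymbol\Sigma$ is s.p.d., so is $\boldsymbol\Sigma^{-1/2}\mathbf D\boldsymbol\Sigma^{1/2}$. Let the $\mathbf u_i$ be the images under $\boldsymbol\Sigma^{1/2}$ of an orthonormal basis of its eigenvectors. The first and third identities follow. Also $\mathbf D\mathbf u_i=c_i\mathbf u_i$ with $c_i>0$, so $\|\mathbf u_i\|_{\mathbf F}=c_i\|\mathbf u_i\|$, and $t=\operatorname{tr}[\mathbf D\boldsymbol\Sigma]=\sum_ic_i\|\mathbf u_i\|^2$ gives the second. The inequalities follow from $\|\mathbf u_i\|_{\mathbf F}\le\|\mathbf u_i\|/\sqrt s$, which holds by (1). □

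## III. The Deepest Minimum Criterion for Arbitrary Estimators

Removing the affine restriction leads to the following problem.

*Unrestricted DMC-Problem:* Find $G^\star=\sup G(\mathbf h)$ over all dominating estimators, or equivalently $\eta^\star=G^\star/s$.

Let $\mathbf S_\epsilon(\mathbf x)=\max\{1-\epsilon/\|\mathbf x\|,0\}\,\mathbf x$ denote soft thresholding, with $\mathbf S_\epsilon(\mathbf 0)=\mathbf 0$. For $\lambda\ge0$ define

$$\beta_\lambda=\frac{2t}{(1+\lambda)^2+q},\qquad \mathbf h_\lambda(\mathbf y)=\mathbf S_{\lambda\beta_\lambda}\big((\mathbf I-\beta_\lambda\mathbf D)\mathbf y\big).\tag{6}$$

The choice $\lambda=0$ is the affine solution (4).

*Theorem 1:* ***Square Root Law for the DMC Problem.*** Let $\boldsymbol\Sigma$ and $\mathbf F$ be s.p.d. and satisfy (1).

(a) Every $\mathbf h_\lambda$ is dominating, and for every reference distribution
$$G(\mathbf h_\lambda)\ge\beta_\lambda^2+2\lambda\beta_\lambda\,\mu.\tag{7}$$

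(b) For every reference distribution, $G^\star\le16\,t\mu+\nu$.

(c) If the reference distribution has kurtosis at most $\kappa$, then
$$\frac{\sqrt{\eta_A}}{2\sqrt\kappa}\le\eta(\mathbf h_1)\le\eta^\star\le(16+\kappa)\sqrt{\eta_A}.\tag{8}$$

The constants in (8) do not depend on $M$, $\boldsymbol\Sigma$ or $\mathbf F$.

### A. A Pointwise Bound for Dominating Estimators

The upper bound rests on the fact that a dominating estimator cannot move an interior point of $\mathcal V$ very far.

*Lemma 2:* If $\mathbf h$ is dominating and $\|\mathbf x\|_{\mathbf F}<1$, then

$$\|\mathbf g(\mathbf x)\|\le\frac{8t}{1-\|\mathbf x\|_{\mathbf F}^2}.\tag{9}$$

*Proof:* For $\mathbf x\in\mathcal V$, the class $\mathcal P(\mathbf x)$ contains distributions whose mass at $\mathbf x$ is arbitrarily close to one. Thus (2) gives $\|\mathbf g(\mathbf x)\|\le\sqrt s$. With $d(\mathbf x)=1-\|\mathbf x\|_{\mathbf F}^2$, the number

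$$m=\sup_{d(\mathbf x)>0}d(\mathbf x)\|\mathbf g(\mathbf x)\|$$

is therefore finite. Fix $\mathbf x$ with $d=d(\mathbf x)>0$. If $d\le8q$, Lemma 1 gives $d\|\mathbf g(\mathbf x)\|\le8q\sqrt s\le8t$.

Suppose that $d>8q$. The line through $\mathbf x$ in direction $\mathbf u_i$ meets the surface $d(\cdot)=d/2$ at two points $\mathbf x+a_i\mathbf u_i$ and $\mathbf x-b_i\mathbf u_i$, where

$$a_i,b_i>0,\qquad a_ib_i=\frac{d}{2\|\mathbf u_i\|_{\mathbf F}^2}.$$

For each $i$, let $\mathbf w$ take the values $a_i\mathbf u_i$ and $-b_i\mathbf u_i$ with probabilities $1/[a_i(a_i+b_i)]$ and $1/[b_i(a_i+b_i)]$. These probabilities add up to $\sum_i1/(a_ib_i)=2q/d<1/4$. The remaining mass is placed at $\mathbf 0$. Then $\mathbf w$ has mean zero and covariance $\boldsymbol\Sigma$, and

$$\mathbb E\|\mathbf w\|=\sum_i\frac{2\|\mathbf u_i\|}{a_i+b_i}\le\sum_i\frac{\|\mathbf u_i\|}{\sqrt{a_ib_i}}=t\sqrt{2/d}.$$

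Whenever $\mathbf w\ne\mathbf 0$, one has $\|\mathbf g(\mathbf x+\mathbf w)\|\le2m/d$. Applying (3) with $\boldsymbol\theta=\mathbf x$ and $\mathbf y=\mathbf x+\mathbf w$ yields

$$\tfrac34\|\mathbf g(\mathbf x)\|^2\le\frac{4m}{d}\,t\sqrt{2/d}.$$

Since $d\le1$ and $16\sqrt2/3<8$, it follows that $d^2\|\mathbf g(\mathbf x)\|^2\le8mt$. The two cases give $m\le\max\{8t,\sqrt{8mt}\}$, so $m\le8t$. □

### B. Proof of Theorem 1

(a) Write $\beta=\beta_\lambda$, $\epsilon=\lambda\beta$ and $\mathbf A=\mathbf I-\beta\mathbf D$. By (6),

$$\operatorname{tr}[\mathbf A\boldsymbol\Sigma\mathbf A^T]=s-2\beta t+\beta^2q=s-(\beta+\epsilon)^2.\tag{10}$$

The map $\mathbf S_\epsilon$ is the identity minus the projection onto the ball of radius $\epsilon$. It is therefore 1-Lipschitz and moves no point by more than $\epsilon$. If $\mathbf y'$ is an independent copy of $\mathbf y$, the total variance of $\mathbf h_\lambda(\mathbf y)$ is

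$$\tfrac12\mathbb E\|\mathbf h_\lambda(\mathbf y)-\mathbf h_\lambda(\mathbf y')\|^2\le\tfrac12\mathbb E\|\mathbf A(\mathbf y-\mathbf y')\|^2=s-(\beta+\epsilon)^2.$$

For $\boldsymbol\theta\in\mathcal V$, the norm of the bias is at most $\beta\|\mathbf D\boldsymbol\theta\|+\epsilon\le\beta+\epsilon$. This proves (2).

At the center, $\|\mathbf h_\lambda(\mathbf z)\|^2\le(\|\mathbf A\mathbf z\|-\epsilon)^2$ and $\mathbb E\|\mathbf A\mathbf z\|\ge\mu-\beta\sqrt q\ge\mu-\beta$. By (10),

$$G(\mathbf h_\lambda)\ge(\beta+\epsilon)^2+2\epsilon(\mu-\beta)-\epsilon^2=\beta^2+2\epsilon\mu.$$

(b) Let $\mathbf h$ be dominating. The difference $\|\mathbf x\|^2-\|\mathbf h(\mathbf x)\|^2$ is at most $2\|\mathbf x\|\|\mathbf g(\mathbf x)\|$, and also at most $\|\mathbf x\|^2$. If $d(\mathbf x)>0$, average these bounds with weights $d(\mathbf x)$ and $1-d(\mathbf x)$. By (9),

$$\|\mathbf x\|^2-\|\mathbf h(\mathbf x)\|^2\le16t\|\mathbf x\|+\|\mathbf x\|_{\mathbf F}^2\|\mathbf x\|^2.$$

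If $d(\mathbf x)\le0$, the same inequality follows from the second bound alone. Set $\mathbf x=\mathbf z$ and take expectations.

(c) Since $2\beta_1=4t/(4+q)\ge\sqrt{G_A}/2$, the lower bound follows from (7) and (5). By (b), (5) and Lemma 1, $G^\star\le(16+\kappa)t\sqrt s$. Finally, $q\le1$ gives $t\le\sqrt{G_A}$. □

### C. Comparison With the Affine DMC Estimator

Let $\boldsymbol\Sigma=\boldsymbol\Sigma_1/n$, with $\boldsymbol\Sigma_1$, $\mathbf F$ and $\kappa$ fixed. Then $\eta_A$ is of order $1/n$, while $\eta(\mathbf h_1)$ and $\eta^\star$ are of order $1/\sqrt n$. The affine solution thus obtains a vanishing fraction of the available improvement. On the other hand, $\eta^\star\to0$ in every dimension, so the nonvanishing improvement of [12] is incompatible with the guarantee (2).

Some condition on the reference distribution is necessary. If $q\le1/2$, take for $\mathbf z$ the variable $\mathbf w$ of Lemma 2 with $\mathbf x=\mathbf 0$. Then (9) gives $G^\star\le32t\mu\le32\sqrt2\,t^2\le46\,G_A$. For such errors, which are usually zero and occasionally very large, the affine order is optimal.

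The minimum of the MSE over $\mathcal V$ is at most its value at the center, so (7) also bounds the depth of that minimum from below. The upper bounds on the improvement in this paper concern the center only.

## IV. The Exact Constant for Spherical Problems

Let $\gamma_M$ be the largest $\gamma$ for which some real $\rho$ satisfies

$$\tfrac12\rho^2+\gamma\le M\rho,\qquad \tfrac12\gamma^2+\sqrt M\,\gamma\le M\rho.\tag{11}$$

Then $\gamma_1=1/2$. For $M\ge2$, $\gamma_M$ is the unique root in $(0,M^2/2)$ of

$$\gamma^2+2\sqrt M\,\gamma=2M\big(M+\sqrt{M^2-2\gamma}\big).$$

*Theorem 2:* ***Asymptotic Solution for the Spherical DMC Problem.*** Fix $M\ge1$ and $\kappa$. Let $\mathbf F=\mathbf I$ and $\boldsymbol\Sigma=\mathbf I/n$. For each $n$, let the reference distribution be invariant under orthogonal transformations and have kurtosis at most $\kappa$. Then, as $n\to\infty$,

$$G^\star=\big(2\gamma_M+o(1)\big)\,\frac{\mu}{n}.\tag{12}$$

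Here $t=M/n$, so $G^\star/(t\mu)$ tends to $2\gamma_M/M$. This limit is $1$ for $M=1$, about $1.95$ for $M=2$ and about $2.43$ for $M=3$, and it tends to $4$ as $M\to\infty$. In particular, by (7), $\mathbf h_1$ is asymptotically optimal for $M=1$.

The two halves of (12) are proved separately. Note that $\mu$ is of order $n^{-1/2}$ by (5).

### A. Proof of the Upper Bound

Let $\mathbf h$ be dominating. Project its values onto $\mathcal V$, and then replace it by the average of $\mathbf O^T\mathbf h(\mathbf O\mathbf y)$ over the orthogonal group. The projection does not increase the loss for any $\boldsymbol\theta\in\mathcal V$. By Jensen's inequality, the averaging preserves (2) and does not decrease $G$. It may therefore be assumed that

$$\mathbf h(r\mathbf e)=\big(r-\xi(r)/n\big)\mathbf e\qquad(r>0,\ \|\mathbf e\|=1)$$

for some real function $\xi$.

Take any sequence of such estimators, indexed by $n$, and any positive sequence $r=r_n\to0$. Put $\gamma=\xi(r)$ and $\rho=\xi(1)$. By Lemma 2, $\gamma$ stays bounded. It will be shown that $\limsup\gamma\le\gamma_M$.

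Fix a unit vector $\mathbf e$. Let $\mathbf y=r\mathbf e$ with probability $1-\pi$. With probability $\pi$, let $\mathbf y=c\,\mathbf e+\sqrt{1-c^2}\,\mathbf v$, where $\mathbf v$ is uniform on the unit sphere of $\mathbf e^\perp$ and

$$c=\sqrt{1-\frac{M-1}{n\pi}}.$$

For $M=1$ this point is simply $\mathbf e$. The mean $\boldsymbol\theta$ lies in $\mathcal V$, and the covariance is $\mathbf I/n$ exactly when

$$n\pi(1-\pi)(c-r)^2=1.\tag{13}$$

For $\pi=1-x/n$ with fixed $x>0$, the left side of (13) tends to $x$. For $\pi=x/n$ with fixed $x>M-1$, it tends to $x-M+1$. By the intermediate value theorem, for large $n$ there is one solution with $(\pi,c)\to(1,1)$ and another with $(\pi,c)\to(0,1/\sqrt M)$.

On the support of $\mathbf y$,

$$-n\,\mathbf g(\mathbf y)=\rho\,\mathbf y+(\gamma-\rho r)\,\mathbf e\,1\{\mathbf y=r\mathbf e\}.$$

Moreover, $n\,\mathbb E[\mathbf y^T(\mathbf y-\boldsymbol\theta)]=M$, and (13) gives $n(1-\pi)(r-\mathbf e^T\boldsymbol\theta)=-1/(c-r)$. Thus (3) becomes

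$$\tfrac12\big[\pi\rho^2+(1-\pi)\gamma^2\big]\le M\rho-\frac{\gamma-\rho r}{c-r}.\tag{14}$$

With the first solution of (13), this shows that $\rho$ stays bounded. With both solutions, it shows that every limit point of $(\gamma,\rho)$ satisfies (11), which proves the claim.

Since the sequences were arbitrary, $\xi(r)\le\gamma_M+o(1)$ uniformly over these estimators and over $0<r\le n^{-1/8}$. Hence

$$G(\mathbf h)\le\frac2n\big(\gamma_M+o(1)\big)\mu+\mathbb E\big[\|\mathbf z\|^2\,1\{\|\mathbf z\|>n^{-1/8}\}\big].$$

The last term is at most $\kappa M^2n^{-7/4}=o(\mu/n)$. □

### B. Proof of the Lower Bound

For $M=1$ the bound follows from (7) with $\lambda=1$. Let $M\ge2$ and $R=\sqrt M$, and define

$$\varphi(r)=\begin{cases}1-r/2,&0\le r\le1,\\ 1/(2r),&r\ge1,\end{cases}\qquad\quad \sigma(r)=\frac{\varphi(r)-1}{r},$$

with $\sigma(0)=-1/2$. The function $\varphi$ is positive, decreasing and convex. Both $\varphi$ and $\sigma$ are continuously differentiable.

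*Lemma 3:* Let $\mathbf e,\mathbf e'$ be unit vectors and $r,r'\in[0,R]$. Put $\mathbf d=r'\mathbf e'-r\mathbf e$, $a=\mathbf e^T\mathbf d$ and $b^2=\|\mathbf d\|^2-a^2$. Then

$$J:=\big(\varphi(r')\mathbf e'-\varphi(r)\mathbf e\big)^T\mathbf d\ \ge\ \sigma(r)\,a^2+\frac{r}{2R^3}\,b^2.\tag{15}$$

*Proof:* By continuity, assume $r,r'>0$. Write $\sigma=\sigma(r)$, $c=\mathbf e^T\mathbf e'$ and $p=r'c=r+a$, so that $b^2=r'^2(1-c^2)$. If $\varphi(r')$ is replaced by $1+\sigma r'$, then $J$ becomes

$$J_0=(r+r')(1-c)+\sigma\|\mathbf d\|^2\ge\sigma a^2+\Big[\sigma+\frac{r+r'}{2r'^2}\Big]b^2.\tag{16}$$

*Case 1: $r,r'\le1$.* Here $J=J_0$ and the bracket in (16) is at least $r/2$, which gives (15).

*Case 2: $r\ge1$ and $r'\le r$.* The bracket is at least $\sigma+1/r=1/(2r^2)\ge r/(2R^3)$. If $\mathbf e'^T\mathbf d\le0$, the convexity bound $\varphi(r')\le1+\sigma r'$ gives $J\ge J_0$. Otherwise, $\varphi(r')\ge\varphi(r)r'/r$ gives $J\ge\|\mathbf d\|^2/(2r^2)$, which suffices because $\sigma<0$.

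Since $1-c^2\ge b^2/R^2$, in the remaining cases it is enough to show that

$$2(J-\sigma a^2)\ge(1-c^2)\,r/R.\tag{17}$$

*Case 3: $1\le r<r'$.* Direct calculation gives $J=[b^2(r-a)-a^2p]/(2rr'^2)$, and $-\sigma\ge1/(2r^2)$. With $\zeta=a/r$,

$$2(J-\sigma a^2)\ge(1-c^2)(1-\zeta)+\zeta^2\big(1-rp/r'^2\big).$$

If $a\le0$, the right side is at least $1-c^2$. If $a>0$, then $rp/r'^2\le c^2$, so it is at least $(1-c^2)(1-\zeta+\zeta^2)$. In that case $1-\zeta+\zeta^2\ge1/(1+\zeta)=r/p\ge r/R$. This proves (17).

*Case 4: $r<1<r'$.* Here

$$2(J-\sigma a^2)=(1-p)^2+r\big(2-p-p/r'^2\big).$$

For fixed $r'$ and $c$, this is at least $r$ times its value at $r=1$. So (17) follows from Case 3. □

Now fix $\gamma=\gamma_M$ and a $\rho$ satisfying (11). For $M\ge2$ the pair $(\gamma,\rho)=(4R/3,\,20/9)$ satisfies (11), so $\gamma_M\ge4R/3$. Put $k=\rho-\gamma/(2R)$, which is positive by the second inequality in (11).

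For $\|\mathbf x\|\le1$ write $R\mathbf x=r\mathbf e$, with a fixed unit vector $\mathbf e$ when $\mathbf x=\mathbf 0$. Define

$$\boldsymbol\psi(\mathbf x)=k\mathbf x+\gamma\varphi(r)\mathbf e,\qquad \mathbf K(\mathbf x)=k\mathbf I+\gamma R\sigma(r)\,\mathbf e\mathbf e^T+\frac{\gamma r}{2M}(\mathbf I-\mathbf e\mathbf e^T).$$

Both are bounded, and $\|\boldsymbol\psi\|$ is Lipschitz and bounded away from zero. By Lemma 3, for all $\mathbf x,\mathbf x'$ in the unit ball,

$$(\boldsymbol\psi(\mathbf x')-\boldsymbol\psi(\mathbf x))^T(\mathbf x'-\mathbf x)\ge(\mathbf x'-\mathbf x)^T\mathbf K(\mathbf x)(\mathbf x'-\mathbf x).\tag{18}$$

Consider, on $[0,R]$, the continuously differentiable function

$$f(r)=\operatorname{tr}[\mathbf K]-\tfrac12\|\boldsymbol\psi\|^2=Mk+\gamma R\sigma(r)+\frac{\gamma(M-1)r}{2M}-\frac12\Big(\frac{kr}R+\gamma\varphi(r)\Big)^2.$$

By (11), $f(0)=M\rho-R\gamma-\gamma^2/2\ge0$ and $f(R)=M\rho-\gamma-\rho^2/2\ge0$. On $[0,1]$, $f$ is concave because $\sigma$ is constant and $\varphi$ is affine. On $(1,R)$, $\sigma''=3r^{-4}-2r^{-3}\le r^{-4}$, so

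$$f''(r)\le\gamma\,(R-3\gamma/4)\,r^{-4}\le0.$$

Thus $f$ is concave on $[0,R]$, and therefore nonnegative.

Fix $L>1$. On the ball of radius $L$, put $\boldsymbol\psi_L(\mathbf x)=L^{-2}\boldsymbol\psi(\mathbf x/L)$ and $\mathbf K_L(\mathbf x)=L^{-3}\mathbf K(\mathbf x/L)$. They satisfy (18), and $f\ge0$ gives

$$2\operatorname{tr}[\mathbf K_L]-\|\boldsymbol\psi_L\|^2\ge(L-1)\|\boldsymbol\psi_L\|^2\ge c_0\tag{19}$$

for some $c_0>0$. Let $\bar{\mathbf y}$ be the projection of $\mathbf y$ onto that ball, and define the estimator

$$\mathbf h(\mathbf y)=\bar{\mathbf y}-\boldsymbol\psi_L(\bar{\mathbf y})/n.$$

Below, $C$ denotes constants depending only on $M$ and $L$. For $\boldsymbol\theta\in\mathcal V$, put $\mathbf w=\mathbf y-\boldsymbol\theta$, $\bar{\mathbf w}=\bar{\mathbf y}-\boldsymbol\theta$ and $\Delta=\|\mathbf y-\bar{\mathbf y}\|$. Then

$$\|\bar{\mathbf w}\|^2\le\|\mathbf w\|^2-\Delta^2-2(L-1)\Delta.$$

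By (18) and $\|\bar{\mathbf w}\|\le L+1$,

$$\boldsymbol\psi_L(\bar{\mathbf y})^T\bar{\mathbf w}\ge\boldsymbol\psi_L(\boldsymbol\theta)^T\mathbf w+\mathbf w^T\mathbf K_L(\boldsymbol\theta)\mathbf w-C(\Delta+\Delta^2).$$

For large $n$, the terms in $\Delta$ make a nonpositive total contribution to the squared error, so

$$\|\mathbf h(\mathbf y)-\boldsymbol\theta\|^2\le\|\mathbf w\|^2-\frac2n\big[\boldsymbol\psi_L(\boldsymbol\theta)^T\mathbf w+\mathbf w^T\mathbf K_L(\boldsymbol\theta)\mathbf w\big]+\frac{\|\boldsymbol\psi_L(\boldsymbol\theta)\|^2+C\|\mathbf w\|}{n^2}.$$

By (19), the expectation under any member of $\mathcal P(\boldsymbol\theta)$ is at most $s-n^{-2}(c_0-C\sqrt{M/n})$. Hence $\mathbf h$ is dominating for large $n$.

Finally, $\boldsymbol\psi_L(\bar{\mathbf z})^T\bar{\mathbf z}\ge\gamma L^{-2}\|\mathbf z\|-C\|\mathbf z\|^2$ and $\|\bar{\mathbf z}\|\le\|\mathbf z\|$. Therefore

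$$G(\mathbf h)\ge2\gamma_ML^{-2}\mu/n-Cn^{-2}.$$

Letting $n\to\infty$ and then $L\downarrow1$ completes the proof of Theorem 2. □

## V. The LMI Criterion

The LMI criterion of [4], [1] asks for an improvement in every direction. Accordingly, $\mathbf h$ is called *matrix-dominating* if

$$\mathbb E\big[(\mathbf h(\mathbf y)-\boldsymbol\theta)(\mathbf h(\mathbf y)-\boldsymbol\theta)^T\big]\le\boldsymbol\Sigma\tag{20}$$

for every $\boldsymbol\theta\in\mathcal V$ and every distribution in $\mathcal P(\boldsymbol\theta)$. The objective in ([1], (46)) is defined only for affine estimators, so the MSE at the center is used again.

*Unrestricted LMI-Problem:* Find $\eta_L^\star=\sup\eta(\mathbf h)$ over all matrix-dominating estimators.

Since (20) implies (2), affine estimators achieve at most $\eta_A$. For $M=1$ the two conditions coincide and Section III applies. In higher dimensions a different order appears.

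*Theorem 3:* ***Optimal Order Under Matrix Domination.*** Fix $M\ge2$, $\kappa$, and s.p.d. matrices $\mathbf F$ and $\boldsymbol\Sigma_1$. Let $\boldsymbol\Sigma=\boldsymbol\Sigma_1/n$. There are constants $c_1,c_2>0$ such that, for all large $n$ and every reference distribution with kurtosis at most $\kappa$,

$$c_1\frac{(\log n)^2}{n}\le\eta_L^\star\le c_2\frac{(\log n)^2}{n}.\tag{21}$$

For the proof, multiply $\mathbf y$, $\boldsymbol\theta$ and $\mathbf h$ by $\boldsymbol\Sigma^{-1/2}$. This preserves (20) and makes the covariance $\mathbf I$. The region then lies between two centered balls with radii proportional to $\sqrt n$. In the new coordinates, $\mathbb E\|\mathbf z\|^4\le\kappa M^2$ and

$$\eta(\mathbf h)=\mathbb E\big[\|\mathbf z\|_{\mathbf W}^2-\|\mathbf h(\mathbf z)\|_{\mathbf W}^2\big],\qquad \mathbf W=\boldsymbol\Sigma_1/\operatorname{tr}[\boldsymbol\Sigma_1]\le\mathbf I.$$

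All implied constants depend only on the fixed data.

### A. Proof of the Lower Bound

Let the region lie in the ball of radius $N$, with $N$ proportional to $\sqrt n$. Let $\ell(\mathbf y)$ be $\log(N/\|\mathbf y\|)$ clipped to $[0,\log N]$, and define

$$\mathbf h(\mathbf y)=\mathbf y-\alpha\boldsymbol\psi(\mathbf y),\qquad \boldsymbol\psi(\mathbf y)=\big(2M+\ell(\mathbf y)^2\big)\mathbf y,\qquad \alpha=\frac1{5MN^2}.\tag{22}$$

Fix a unit vector $\mathbf u$. For two points $\mathbf y,\mathbf y'$, let $r,r'$ be their norms, $a,a'$ their components along $\mathbf u$, and $\ell,\ell'$ the values of $\ell$. If $rr'>0$, then

$$|aa'|(\ell-\ell')^2\le rr'\log^2(r/r')\le(r-r')^2,$$

where the last step is $|x|\le|\sinh x|$ at $x=\frac12\log(r/r')$. If $rr'=0$, then $aa'=0$. In both cases,

$$(\ell^2a-\ell'^2a')(a-a')=(\ell a-\ell'a')^2-aa'(\ell-\ell')^2\ge-\|\mathbf y-\mathbf y'\|^2.$$

Taking $\mathbf y'$ to be an independent copy of $\mathbf y$ gives

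$$\operatorname{Cov}\big(\mathbf u^T\boldsymbol\psi(\mathbf y),\mathbf u^T\mathbf y\big)\ge2M-M=M.$$

The Lipschitz constant of $\boldsymbol\psi$ is at most $2M+\log^2N+2\log N$, so $\operatorname{Var}(\mathbf u^T\boldsymbol\psi(\mathbf y))\le M^2N^2$ for large $N$. Also $\ell(\mathbf y)^2\|\mathbf y\|\le N$, so $\|\mathbb E\boldsymbol\psi(\mathbf y)\|\le3MN$. Therefore

$$\mathbb E\big(\mathbf u^T(\mathbf h(\mathbf y)-\boldsymbol\theta)\big)^2\le1-2\alpha M+10\alpha^2M^2N^2=1,$$

which is (20).

For large $N$, the factor multiplying $\mathbf y$ in $\mathbf h$ lies in $[0,1]$. Since $\ell(\mathbf z)\ge\frac12\log N$ when $\|\mathbf z\|\le\sqrt N$,

$$\eta(\mathbf h)\ge\alpha\,\mathbb E\big[\ell(\mathbf z)^2\|\mathbf z\|_{\mathbf W}^2\big]\ge\frac{\alpha\log^2N}{4}\Big(1-\frac{\kappa M^2}{N}\Big).$$

This is the lower bound in (21). □

### B. Proof of the Upper Bound

Now choose $N$ proportional to $\sqrt n$ so that the region contains the ball of radius $4N$. Let $\mathbf h$ be matrix-dominating. Lemma 2, applied to that ball, gives

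$$\|\mathbf g(\mathbf x)\|=O(1/N)\qquad\text{for }\|\mathbf x\|\le3N.\tag{23}$$

*Step 1: Increments of $\mathbf g$.* Let $\mathbf x,\mathbf x'$ have norm at most $2N$, and suppose that $\mathbf d=\mathbf x'-\mathbf x$ has norm at least $2$. Let $\boldsymbol\theta$ be their midpoint. Write the spectral decomposition

$$\mathbf I-\frac{\mathbf d\mathbf d^T}{2\|\mathbf d\|^2}=\sum_j\lambda_j\mathbf e_j\mathbf e_j^T.$$

Let $\mathbf w$ take each of the values $\pm\mathbf d/2$ with probability $1/\|\mathbf d\|^2$, each of the values $\pm N\mathbf e_j$ with probability $\lambda_j/(2N^2)$, and the value $\mathbf 0$ otherwise. For $N^2\ge2M$ this is a distribution with mean zero and covariance $\mathbf I$.

For every unit vector $\mathbf u$, (20) implies $\mathbb E[(\mathbf u^T\mathbf w)\,\mathbf u^T\mathbf g(\boldsymbol\theta+\mathbf w)]\le0$. By (23), the values $\pm N\mathbf e_j$ contribute $O(N^{-2})$. Thus there is a constant $C_0>0$ for which $\boldsymbol\chi=-N^2\mathbf g/C_0$ satisfies

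$$(\mathbf u^T\mathbf d)(\mathbf u^T\mathbf v)\ge-\tfrac12\|\mathbf d\|^2,\qquad \mathbf v=\boldsymbol\chi(\mathbf x')-\boldsymbol\chi(\mathbf x).$$

The minimum of the left side over unit vectors is $(\mathbf d^T\mathbf v-\|\mathbf d\|\|\mathbf v\|)/2$. Writing $\mathbf v=m\mathbf d+\mathbf p$ with $\mathbf p\perp\mathbf d$, one obtains the first inequality below, and the second follows by squaring:

$$\|\mathbf v\|\le(m+1)\|\mathbf d\|,\qquad \|\mathbf p\|^2\le(2m+1)\|\mathbf d\|^2.\tag{24}$$

Define $\omega(\mathbf x,\mathbf x')=\sqrt{2m+1}$.

*Step 2: Change of scale.* Let $\|\mathbf x\|\le2$ and $2\le\|\mathbf d\|\le N/2$. Since $M\ge2$, there is $\mathbf d'\perp\mathbf d$ with $\|\mathbf d'\|=2\|\mathbf d\|$. Apply Step 1 to the pairs $(\mathbf x,\mathbf x+\mathbf d)$, $(\mathbf x,\mathbf x+\mathbf d')$ and $(\mathbf x+\mathbf d,\mathbf x+\mathbf d')$, indexed by $1,2,3$. Adding increments around the triangle gives

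$$(m_1-m_3)\mathbf d+(m_3-m_2)\mathbf d'=\mathbf p_2-\mathbf p_1-\mathbf p_3.$$

Let $\Omega=\max_i\omega_i$. By (24), the right side has norm at most $(3+\sqrt5)\Omega\|\mathbf d\|\le6\Omega\|\mathbf d\|$. Orthogonality gives $|m_1-m_3|\le6\Omega$ and $|m_3-m_2|\le3\Omega$. Hence $\Omega^2-\omega_i^2\le18\Omega$, and so $\Omega-\omega_i\le18$, for each $i$. In particular,

$$\omega(\mathbf x,\mathbf x+\mathbf d)\le\omega(\mathbf x,\mathbf x+\mathbf d')+18.$$

After at most $\log_2N$ doublings, the increment has length in $(N/2,N]$, where (23) gives $\omega=O(1)$. Thus $\omega(\mathbf x,\mathbf x+\mathbf d)=O(\log N)$ whenever $\|\mathbf x\|\le2\le\|\mathbf d\|\le N$. By (24),

$$\|\mathbf g(\mathbf y)-\mathbf g(\mathbf 0)\|=O\Big(\frac{(1+\|\mathbf y\|)\log^2N}{N^2}\Big)\qquad\text{for }\|\mathbf y\|\le N.\tag{25}$$

For $\|\mathbf y\|<2$, this is obtained by comparing both $\mathbf y$ and $\mathbf 0$ with a point of norm $4$.

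*Step 3: The improvement.* Splitting at $\|\mathbf z\|=N$,

$$\eta(\mathbf h)\le-2\,\mathbb E\big[\mathbf z^T\mathbf W\mathbf g(\mathbf z)\,1\{\|\mathbf z\|\le N\}\big]+\kappa M^2/N^2.$$

Since $\mathbb E\mathbf z=\mathbf 0$, the vector $\mathbb E[\mathbf z\,1\{\|\mathbf z\|\le N\}]$ has norm at most $M/N$. By (23), $\mathbf g(\mathbf 0)$ therefore contributes $O(N^{-2})$. By (25), $\mathbf g(\mathbf z)-\mathbf g(\mathbf 0)$ contributes $O(N^{-2}\log^2N)$. This completes the proof of Theorem 3. □

## VI. Illustrative Example

Consider the least squares estimation of $M=9$ filter coefficients from an orthogonal design, so that $\boldsymbol\Sigma=\mathbf I/n$, with the coefficient vector known to lie in the unit ball. Then $s=t=q=9/n$. For a Gaussian reference distribution, $\mu\approx2.918/\sqrt n$. Table I is computed from (4) and (7).

**TABLE I. Relative improvement at the center**

| $n$ | Affine DMC estimator | $\mathbf h_1$ (lower bound) |
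|---|---|---|
| $10^2$ | 30.3% | 30.6% |
| $10^3$ | 3.5% | 9.4% |
| $10^4$ | 0.36% | 2.9% |
| $10^5$ | 0.036% | 0.92% |

The Gaussian assumption is used only to evaluate the last column. Both estimators satisfy (2) for every zero-mean error distribution with the given covariance. Since $\gamma_9\approx14.35$, Theorem 2 shows that the optimum is asymptotically about $3.19$ times the bound in the last column.

## VII. Conclusion

The DMC problem has been extended from affine to arbitrary transformations of an unbiased estimator, keeping the two-moment guarantee and condition (1). Under a kurtosis bound at the center, one thresholding step raises the relative improvement from $\eta_A$ to the order $\sqrt{\eta_A}$, and this order is optimal uniformly in the dimension, the covariance and the ellipsoid. The exact asymptotic constant has been obtained for spherically symmetric problems. Under matrix domination, for a fixed problem in dimension at least two, the optimal order is $(\log n)^2/n$, compared with $1/n$ for affine estimators. The exact constants for nonspherical DMC problems and for matrix domination have not been determined here.
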